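# Deciding Representation-Independent Optimisations with Loops on Release-Acquire Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compiler may replace one block of code by another only if no concurrent context gains a behaviour from the change. For the release-acquire fragment of C11, Dodds, Batty and Gotsman gave two criteria for this on loop-free blocks: one complete but infinite, the other finite but incomplete. We give a criterion that is both complete and decidable, and that covers loops. It characterises *uniform* validity, which is validity however the data in atomic variables are encoded as memory words. Uniform validity is strictly stronger than validity for an encoding with no spare words. Our blocks are sequential, finite-state and fence-free. They may use atomic loads and stores, LL-SC and non-atomic accesses, and their contexts are unrestricted. We prove that uniform validity is decidable and hyper-Ackermann-complete, although reachability in this memory model is undecidable. For blocks of atomic loads and stores, we also prove that TSO and release-acquire have the same uniformly valid transformations, and that three rewrite rules together with interleaving reasoning account for all of them.

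## 1 Introduction

*Context and objectives.* An optimiser usually sees a fragment of one thread. To justify rewriting the fragment, it must consider every program in which the fragment might run. On relaxed memory, each of these programs denotes a set of execution graphs constrained by global axioms. Compiler writers need to know which transformations are valid in this setting, and whether a machine can always tell.

Dodds, Batty and Gotsman [9] addressed both questions for a fragment of C11. Their first denotation is fully abstract, but ranges over infinitely many abstract contexts. Their second is finite and drives an automatic tool, but rejects transformations as simple as deleting an unused load. Their language has no loops. Loops look like a serious obstacle, because reachability for finite-state release-acquire programs is undecidable [1], even without read-modify-writes [8]. Hence one cannot in general analyse even a single context.

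We show that quantifying over *all* contexts gives a decidable problem, provided one also quantifies over the encoding of data. We call a transformation *uniformly valid* if it is valid however data are represented in atomic variables. This turns out to be the same as validity when each word has one spare bit. It is also the same as validity by an argument that leaves the context's own reads-from edges unchanged.

*Approach.* The happens-before past of a sequential block only grows. We list that past in a linear order and discard the writes that are already obsolete when listed. This turns any relaxed context into a sequence of single-variable updates, which we call a *history*. The optimised block runs against its history as it would under sequential consistency. The original block must produce the same writes, but its reads may lag behind. The lag is unbounded, so comparing the blocks is an infinite-state problem. However, a longer backlog can only help the original block, and Higman's lemma then bounds the search for a counter-example.

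*Contributions.* For sequential, fence-free blocks with loops we prove the following.

1. Sets of histories are fully abstract for uniform validity (Theorems 1 and 2).
2. For blocks of atomic loads and stores, every uniformly valid transformation is explained by three rewrite rules and interleaving reasoning (Theorem 3). For these blocks, TSO, strong release-acquire and release-acquire have the same uniformly valid transformations (Theorem 4).
3. For finite-state blocks, uniform validity is decidable and complete for the hyper-Ackermannian class HAck (Theorem 5).
4. Full abstraction and HAck-completeness extend to non-atomic accesses, where a data race is undefined behaviour (Theorem 6).

To our knowledge, this is the first complete decision procedure for a contextual notion of validity on release-acquire code with loops. Every transformation it accepts is also valid in the sense of [9]. The converse fails (§4.3), and we do not claim to decide the relation of [9]. We consider finite executions only, so preservation of termination is outside our scope.

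## 2 Observation and Representation

*Observational refinement.* We use the observations of [9]. Some global variables are *observable*, and only contexts access them. For executions X and Y, write X ≼ Y if they have the same actions on observable variables, and every happens-before edge of Y between these actions is also in X. For programs, P₁ ≼ P₂ means that each complete execution X of P₁ has a complete execution Y of P₂ with X ≼ Y. In a transformation B₂ ⇝ B₁, we call B₂ the *source* and B₁ the *target*.

*Representations.* Blocks compute over a finite set D of data containing 0 and 1. A *representation* ρ is a finite set of words Val ⊇ D with a map dec: Val → D that is the identity on D. Atomic variables hold words. A block that reads the word a obtains dec(a), and a block that writes d stores the word d. Contexts can read, write and compare arbitrary words. The local variables that they share with the block hold data. Define

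B₁ ≼_ρ B₂ ⟺ C(B₁) ≼ C(B₂) under ρ, for every context C.

The *exact* representation has Val = D, and gives the refinement of [9]. The *padded* representation adds a second word d• for each d ∈ D, with dec(d•) = d. It models a spare bit that the block ignores when loading and clears when storing. We write its refinement as ≼_pad.

The transformation B₂ ⇝ B₁ is **uniformly valid**, written B₁ ≼_u B₂, if B₁ ≼_ρ B₂ for every ρ.

*Context-preserving refinement.* The same relation has a description that does not mention encodings. Work in the exact representation. Write B₁ ≼_cp B₂ if the matching execution Y can always be chosen so that the context makes the same run as in X, with the same reads-from edges between its actions.

## 3 Language and Core Memory Model

### 3.1 Programs and Blocks

The language of [9] has local variables, loads, stores, load-link and store-conditional (LL-SC), fences, conditionals, and sequential and parallel composition. We add loops and non-deterministic choice. Until §7, all accesses are release-acquire atomics.

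A *context* is a program with a hole, which it may execute many times. A *block* is a program without parallel composition or fences. Each SC is paired with the closest preceding LL on its variable, and pairs do not cross the boundary of a block. One could admit fences in blocks by encoding them as LL-SC pairs on an ordinary variable. Our criterion would remain sound, but would reject valid transformations such as fence insertion.

Fix the finite set V of global variables accessed by the two blocks being compared. A *trace* is a word over the *reads* ld(x,d) and LL(x,d) and the *writes* st(x,d) and SC(x,d), where x ∈ V and d ∈ D. Failed SCs have no effect on memory and are omitted. We write B[σ,σ′] for the set of traces of runs of B that start in local state σ and terminate in σ′, with reads returning arbitrary data. These sets are regular, because D and the set of local variables are finite. Only our decidability results use regularity.

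### 3.2 Executions and Validity Axioms

An execution consists of the actions of a run and three relations: sequenced-before (sb), reads-from (rf), and modification order (mo). Each read reads from one write of the same word to the same variable. The relation mo totally orders the writes to each variable. The axioms are:

- **HBdef.** Happens-before, hb = (sb ∪ rf)⁺, is acyclic.
- **HBvsMO.** Writes to one variable that are ordered by hb are ordered the same way by mo.
- **Coherence.** Each read reads from the mo-last write to its variable among its hb-predecessors.
- **Atom.** Each successful SC immediately follows, in mo, the write that its LL reads.

These restate the axioms of [9], with one change. We give each variable an explicit initial write of 0, sequenced before the program, so Atom also applies to an LL of the initial value. Initial writes count as context actions. We call this model RA.

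## 4 Denotations of Blocks

### 4.1 Histories

A *history* h = (m₀, a₁…aₙ) consists of a memory m₀: V → D and a sequence of *steps*. A step has one of three forms:

- env(x,d), a write by the context;
- put(x,d), a store by the block;
- upd(x,d), a successful SC by the block.

The last two are *block steps*. We write mᵢ for the memory after i steps.

**Definition.** A trace t *follows* h if each of its actions f can be given a position pos(f) ∈ {0,…,n} such that the following conditions hold.

- **(F1)** Positions are non-decreasing along the writes of t, and the positions of writes are exactly the indices of block steps. The writes at position i form *burst* i. They are all to the variable of aᵢ, and the last of them writes the value of aᵢ.
- **(F2)** Positions are non-decreasing along the reads of t. If a read r precedes a write w, then pos(r) < pos(w).
- **(F3)** Let r read x, and let w be the last write to x before r in t. If w exists and pos(w) > pos(r), then r is *forwarded* and returns the value of w. Otherwise r returns m_{pos(r)}(x).
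- **(F4)** For each LL-SC pair on x, t has no write to x between the two actions. If the SC is the first write to x at its position i, then aᵢ is not a put, and no step on x has an index strictly between pos(LL) and i.

The trace t *generates* h if, in addition, positions are non-decreasing along the whole of t, and each burst is a single write: a store for put, an SC for upd.

Generating h is ordinary interleaved execution with the env steps. Following h adds two freedoms. Reads may lag behind earlier writes, and several writes may be published as one.

### 4.2 Comparing Denotations

The *denotation* Fol(B) is the set of triples (σ,h,σ′) such that some trace in B[σ,σ′] follows h. Its subset Gen(B) is defined in the same way with "generates". Put

B₁ ⊑ B₂ ⟺ Gen(B₁) ⊆ Fol(B₂).

**Theorem 1 (Adequacy).** *If B₁ ⊑ B₂, then B₁ ≼_u B₂ and B₁ ≼_cp B₂.*

**Theorem 2 (Full abstraction).** *If B₁ ≼_pad B₂ or B₁ ≼_cp B₂, then Fol(B₁) ⊆ Fol(B₂).*

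The proofs are in §A and §B. Since Gen(B₁) ⊆ Fol(B₁), five relations coincide: ⊑, ≼_u, ≼_pad, ≼_cp and inclusion of denotations.

### 4.3 Example Transformations

*Sinking a store.* Let f be a local computation and let `*` be a non-deterministic test. Consider

```
do { l := f(l, load(x)); store(y,l) } while (*)
   ⇝   do { l := f(l, load(x)) } while (*); store(y,l)
```

Given a history generated by the target, run the source for the same number of iterations. Give its loads the positions of the target's loads, and put all its stores in one burst. Conditions (F1)–(F4) hold, so the transformation is uniformly valid.

*Deleting an unused load.* The transformation `load(x) ⇝ skip` is the incompleteness example of [9]. It is verified by giving the load position 0.

*Why the representation matters.* Let the target have the single trace st(x,1) ld(x,2). Let the source have the two traces

st(x,1) st(x,0) ld(x,2) and st(x,1) LL(x,2) SC(x,2).

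Neither source trace follows put(x,1) env(x,2), so the transformation is not uniformly valid. It is valid in the exact representation. To see this, let b be the target's store and c the write that its load reads. If the mo-interval (b,c] contains a plain store, hide st(x,0) just before that store. Otherwise b happens before c. Then insert the SC just after c, and make the context's reads of c read from the SC. This second case replaces a context write by a copy, which a spare bit would expose.

## 5 Transformations of Loads and Stores

In this section, blocks use only atomic loads and stores. Let B↓ be obtained by closing each set B[σ,σ′] under the following rules, applied anywhere in a trace:

| Rule | Rewrite |
|---|---|
| Reorder | st(x,d) ld(y,e) → ld(y,e) st(x,d), for x ≠ y |
| Forward | st(x,d) ld(x,d) → st(x,d) |
| Overwrite | st(x,d) st(x,e) → st(x,e) |

These rules are known to be sound [15, 20]. We show that, beyond interleaving reasoning, nothing else is needed.

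**Theorem 3 (Three rules).** *For blocks of atomic loads and stores, B₁ ≼_u B₂ if and only if Gen(B₁) ⊆ Gen(B₂↓).*

Uniform validity also makes sense for other memory models. When comparing models, we observe only the actions on observable variables. Strong release-acquire (SRA) adds the axiom that hb ∪ mo is acyclic [15]. TSO is the usual machine with one FIFO store buffer per thread. Its contexts use atomic compare-and-swap in place of LL-SC, and compare-and-swap, fences, forks and joins wait for the relevant buffers to drain.

**Theorem 4 (Collapse).** *For blocks of atomic loads and stores, TSO, SRA and RA have the same uniformly valid transformations. These include every such transformation that is uniformly valid under sequential consistency.*

Both theorems are proved in §C.

## 6 A Decision Procedure

Fix σ, σ′ and m₀, for which there are finitely many choices. The step sequences generated by B₁ form a regular language. Its automaton G records the state of B₁, the current memory, and the variables not written since their last LL. We now build a machine for the step sequences followed by B₂.

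### 6.1 The Lag Machine

After n steps, let oₓ be the index of the last block step on x, or 0 if there is none. For p ≤ n, the *snapshot* vₚ gives each variable x the value m_{max(p,oₓ)}(x). It also marks x as *fresh* if no step on x has index greater than p, and as *stale* otherwise. There are finitely many possible snapshots.

A further step on x with value d changes the list of snapshots in a simple way. It marks x stale in each existing snapshot, and a block step also sets x to d in each of them. It then appends a copy of the last snapshot in which x is fresh and has value d.

A configuration of the *lag machine* is (q, L, W, β), where:

- q is a state of B₂;
- L ⊆ V is the set of *linked* variables;
- W records the *pending* writes, giving for each variable in its domain the latest value and the kind (store or SC) of the first write;
- β = vₚ…vₙ is a non-empty suffix of the list of snapshots.

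We call (q,L,W) the *control*. Initially L and W are empty and β = v₀. There are three internal moves, of which the last two take a transition of B₂.

- *Advance.* Delete the first snapshot, unless it is the only one.
- *Read x.* Return the pending value if x ∈ dom W, and otherwise the value in the first snapshot. An LL links x if x ∈ dom W or x is fresh in the first snapshot, and otherwise unlinks it.
- *Write x.* An SC requires x to be linked. Record the write in W and unlink x.

The machine consumes steps as input. An env step requires W to be empty. A block step on x with value d requires dom W = {x} with pending value d, and a put also requires the first pending write to be a store. Consuming a step on x empties W, unlinks x and updates β as above. The machine accepts if B₂ has terminated in σ′ and W is empty.

**Lemma 1.** *The lag machine accepts a₁…aₙ if and only if (σ,(m₀,a₁…aₙ),σ′) ∈ Fol(B₂).*

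*Proof.* Given an accepting run, let the position of a read be the index of the first snapshot when it executes. Let the position of a write be the index of the next input. Then (F1) and (F2) are immediate, and (F3) is the definition of snapshots and pending values.

At an SC, x is linked, so there has been no write or input on x since the LL. If x was pending at the LL, the SC is not the first write to x at its position. Otherwise x was fresh. Together with the condition on put, this gives (F4).

Conversely, given positions, use the *late schedule*. Execute each action between inputs i−1 and i, where i is the position of the first write at or after that action. If there is no such write, execute it after all inputs. Before a read r, advance to snapshot pos(r), which (F2) permits. Reads are enabled by (F3), SCs by (F4), and inputs by (F1) and (F4). ∎

### 6.2 Summaries

The list of snapshots depends only on the input u = a₁…aₙ. Let Qₚ be the set of controls that are reachable on input u with β = vₚ…vₙ. The *summary* of u is

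S(u) = (v₀,Q₀)…(vₙ,Qₙ).

It is a computable word of length n+1 over a finite alphabet. An *embedding* of one word in another exhibits it as a scattered subword.

**Lemma 2 (Monotonicity).** *Suppose S(u) embeds in S(u′), with last letter mapped to last letter. If the machine accepts ug, then it accepts u′g.*

*Proof.* Relate two configurations if they have the same control, and the first list embeds in the second with first letter mapped to first and last to last. By hypothesis, each configuration reachable on u is related to one reachable on u′.

This relation is a simulation. Reads, writes and acceptance depend only on the control and the first snapshot. An advance is matched by advancing to the image of the next snapshot. An input applies the same letter-by-letter map to both lists and appends the same letter. ∎

### 6.3 Decidability and Complexity

HAck is the class of problems solvable in time F_{ω^ω}(f(n)) for a multiply-recursive f, where F_α is the fast-growing hierarchy [18].

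**Theorem 5 (Decidability).** *Given a finite set D and sequential, fence-free blocks B₁ and B₂ over D, it is decidable whether B₁ ≼_u B₂. The problem is HAck-complete. It is already HAck-hard for non-deterministic blocks that only load and store two variables.*

*Proof.* By Theorems 1 and 2, we must decide whether G accepts a word that the lag machine rejects. Take a shortest such word and an accepting run of G on it. Let uᵢ be its prefix of length i. Let wᵢ be S(uᵢ), with its last letter tagged by the state of G after uᵢ.

Suppose wᵢ embeds in wⱼ for some i < j. The tagged letters must correspond, so G is in the same state at both points and Lemma 2 applies. Write the whole word as uⱼg. Then G accepts uᵢg. The lag machine rejects uᵢg, since otherwise it would accept uⱼg. This contradicts minimality.

So it suffices to explore the runs of G, abandoning a branch as soon as some wᵢ embeds in a later wⱼ. The tree is finitely branching, and has no infinite branch by Higman's lemma [12]. It is therefore finite.

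The words wᵢ have length i+1, over an alphabet whose size k is elementary in the input. By the length function theorem [19], such a sequence with no embedding has length at most F_{ω^ω}(f(k)), for a primitive recursive f. This gives membership in HAck. Hardness is proved in §D. ∎

By Theorem 4, the problem for blocks of loads and stores is also HAck-complete under TSO and SRA.

## 7 Transformations with Non-Atomics

### 7.1 Memory Model

Following [9], we add a separate class of non-atomic variables. They hold data directly, without encoding. They are not covered by mo, and their rf edges do not contribute to hb. A non-atomic read reads from an hb-maximal write among the writes to its variable that happen before it.

Two accesses to a non-atomic variable *conflict* if one is a write. They *race* if they conflict and are unordered by hb. Because programs may now diverge, we look for races in *partial* executions, where threads may stop at any point. A program is *racy* if some valid partial execution has a race. For loop-free programs this agrees with [9], where partial executions can be completed.

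Write P₁ ≼ᴺᴬ P₂ if either P₂ is racy, or P₁ is not racy and P₁ ≼ P₂. The relations ≼ᴺᴬ_u and ≼ᴺᴬ_pad on blocks are derived as in §2.

### 7.2 Denotation

The initial memory now also covers the blocks' non-atomic variables. There are two new steps, nr(y,d) and nw(y,d), for a non-atomic read and write by the context. A history ends in an *outcome*, which is ret(σ′,μ′), stop or race.

Both G and the lag machine keep a non-atomic memory μ in their control. The block's own non-atomic accesses act on μ as internal moves. The step nw(y,d) updates μ, and nr(y,d) requires μ(y) = d. In the lag machine, both steps require W to be empty and duplicate the last snapshot.

Either device accepts stop when no write is pending. It accepts ret(σ′,μ′) if, in addition, its block has terminated in σ′ and μ = μ′. Two further rules deal with races. Let α be a step that conflicts with an access that the block can perform next.

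- G may end its word with α followed by race, whatever the value in α.
- On input α, the lag machine may move to a control ⊤ that accepts every continuation. It may do so whatever W, μ and the value in α are.

Write B₁ ⊑ᴺᴬ B₂ if, for all σ and m₀, the lag machine of B₂ accepts every word accepted by the automaton G of B₁.

**Theorem 6 (Non-atomics).** *For sequential, fence-free blocks with non-atomic accesses, the relations ⊑ᴺᴬ, ≼ᴺᴬ_u and ≼ᴺᴬ_pad coincide. For finite-state blocks, this relation is decidable and HAck-complete.*

The proof is in §E. As an example, take the anti-roach-motel transformation of [9], in which y is non-atomic:

```
l1 := load(y); l2 := load(x); l3 := load(y)
   ⇝   l1 := load(y); l3 := load(y); l2 := load(x)
```

If the history contains a write to y, the source waits in its initial state until that step and then moves to ⊤. Otherwise y never changes, and the source copies the target's load of x. This covers all contexts.

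## 8 Related Work

The closest work is [9]. We take from it the model, the observations and the idea of testing a history with a context that writes to an error variable. Its histories are partial orders, whereas ours are words. Its full abstraction theorem concerns the exact representation and includes fences, so ours does not subsume it. Complete denotations often rely on a discriminating context: Brookes [5] uses an await command, and [9] uses LL-SC. Our spare bit has that role. Tagging values with their writer is a familiar device, used for example in [8].

Dvir, Kammar and Lahav [10] give an adequate trace semantics for RA, which covers parallel and higher-order code. Jagadeesan, Petri and Riely [13] study full abstraction for TSO. Cho et al. [7] show that sequential reasoning is sound for optimising non-atomics, in a richer model than ours. These works do not give a complete decision procedure.

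Particular reorderings and eliminations are proved sound in [15, 20], and [15] proves them for both RA and SRA. Lahav and Vafeiadis [16] explain TSO executions by reordering and forwarding, and show that the standard transformations do not explain RA executions. Theorems 3 and 4 show that this gap disappears when one compares uniformly valid transformations of loads and stores. Gopalakrishnan and Verbrugge [11] give conditions for porting optimisations from sequential consistency to TSO and SRA. They allow context-specific transformations, but treat loop-free programs and exclude write elimination.

Our list of snapshots resembles the load buffers of Abdulla et al. [2] and the potentials of Lahav and Boker [14]. Both were devised to decide reachability, in models other than RA. Combining a subset construction with Higman's lemma follows Ouaknine and Worrell [17]. Lossy channels [3] were connected to relaxed memory by Atig et al. [4].

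## 9 Conclusions

For sequential, fence-free blocks, uniform validity on release-acquire memory is an inclusion between two sets of words. For finite-state blocks that inclusion is decidable, even with loops, LL-SC and non-atomics. The worst-case cost is very high, and we have not implemented the procedure. The characterisation can be used independently of it, since a proof of validity only has to supply positions satisfying (F1)–(F4). We have not treated fences exactly, nor relaxed accesses or preservation of termination.

## A Proof of Theorem 1 (adequacy)

Fix a representation, a valid execution X, and an *occurrence* of the block, meaning one run through the hole. Its actions e₁…eₖ are *inner*. Bracket them by dummy actions call and ret. These two, and all remaining actions, are *outer*. An sb edge into the occurrence starts at or before call, and an sb edge out of it ends at or after ret.

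Let past(u) consist of u and its hb-predecessors. Call a set *closed* if it contains the hb-predecessors of its members. The closed sets

past(call) ⊆ past(e₁) ⊆ … ⊆ past(eₖ) ⊆ past(ret)

form a chain. Hence past(ret) has a linear order ≺ that extends hb and has each of them as an initial segment.

A *record* is a write to V in past(ret) ∖ past(call) that is mo-after every ≺-earlier write to its variable. Every inner write is a record, by HBvsMO. Let s₁ ≺ … ≺ sₙ be the records. Put K₀ = past(call) and Kᵢ = {u : u ⪯ sᵢ}. These sets are closed, and Kᵢ = past(sᵢ) when sᵢ is inner.

Let sᵢˣ be the mo-last write to x in Kᵢ. It is the last record on x among s₁…sᵢ, or s₀ˣ if there is none.

The *sweep* is the following history h. Its memory m₀(x) is the decoded value of s₀ˣ. Step aᵢ has the variable and decoded value of sᵢ. It is env, put or upd according as sᵢ is outer, an inner store or an inner SC.

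**Lemma 3 (Sweep).** *The trace of the occurrence generates h. If aᵢ is an upd on x, then sᵢ immediately follows sᵢ₋₁ˣ in mo.*

*Proof.* Let pos(e) be the number of records ⪯ e. Positions are non-decreasing, bursts are single writes of the right kind, and (F1) and (F2) hold. For an inner read r of x, we have past(r) = {u : u ⪯ r}. By Coherence, r reads sₚˣ with p = pos(r), which gives (F3).

A record on x between an LL on x and its SC would lie in mo between the write read by the LL and the SC. Atom forbids this. This gives (F4) and the last claim. ∎

**Lemma 4 (Replacement).** *If t′ follows h, the inner actions can be replaced by those of t′ to give a valid execution Y. The outer actions and the rf edges between them are unchanged, and hb between them does not grow.*

*Proof.* Put t′ between call and ret. In mo, replace each inner sᵢ by burst i, in program order. Define two maps, both the identity on outer actions:

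- ι sends an inner sᵢ to the last write of burst i;
- π sends each write of burst i to sᵢ.

An outer read that read w in X now reads ι(w). A forwarded read reads the preceding write of t′ to its variable. Any other inner read of x, at position p, reads ι(sₚˣ). The values agree by (F1) and (F3). By (F2), rf edges between inner actions go forward in sb.

*HBdef.* Assign a set φ(u) of actions of X to each action u of Y. For outer u, let φ(u) be past(u) in X. For inner u, let φ(u) = Kⱼ, where j is the largest position of u or an earlier inner action. For an inner write u, (F1) and (F2) give j = pos(u), so φ(u) = past(π(u)).

Along each sb or rf edge of Y, the set φ does not shrink:

- An edge between outer actions is an hb edge of X.
- An edge between inner actions goes forward in sb.
- An edge from outer to inner starts in K₀, or is an rf edge from a write in Kₚ to a read at position p.
- An edge from inner to outer ends at or after ret, or is an rf edge from ι(sᵢ) to an action that read sᵢ in X.

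In the first and last cases, the end of the edge does not belong to φ of its start, so φ grows strictly. A cycle therefore contains no outer action. It cannot consist of inner actions either, so hb is acyclic. We also obtain, whenever u and v are outer actions or writes:

(∗) If u happens before v in Y, then π(u) = π(v) or π(u) happens before π(v) in X.

In particular, hb between outer actions does not grow.

*HBvsMO.* Within a burst, both hb and mo follow sb. For any other pair of writes, use (∗) and HBvsMO in X.

*Coherence for an outer read r.* Suppose r reads ι(w), and a write w′ is mo-after ι(w) and happens before r. Since ι selects the last write of a burst, π(w′) is mo-after w in X. By (∗), π(w′) happens before r in X. This contradicts Coherence in X.

*Coherence for an inner read r.* Let r read x at position p. Consider an sb ∪ rf path from an outer action u to r, and its last outer action v. The path leaves v by sb, or by rf into a read no later than r. In both cases v ∈ Kₚ, using (F2). By (∗) and closure, u ∈ Kₚ.

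So each outer write to x that happens before r is at most ι(sₚˣ) in mo. The inner writes that happen before r are those preceding it. Let w be the last of them on x, if there is one. If pos(w) > p, then w is mo-after ι(sₚˣ), and r reads w. Otherwise w is at most ι(sₚˣ), which r reads. In both cases r reads the mo-last candidate.

*Atom.* If an outer SC immediately followed w in X, it immediately follows ι(w) in Y. Now take an inner pair on x whose SC is in burst i. If the SC is not first in the burst, then by (F2) and (F4) its LL is forwarded from the preceding write of the burst. If the SC is first, then (F4) shows that aᵢ is an upd and that the LL reads ι(sᵢ₋₁ˣ). By Lemma 3, burst i immediately follows this write. ∎

*Proof of Theorem 1.* Take a complete execution of C(B₁), and an occurrence that runs from σ to σ′. By Lemma 3, its sweep h satisfies (σ,h,σ′) ∈ Gen(B₁). So some t′ ∈ B₂[σ,σ′] follows h. Apply Lemma 4. The local states at the boundary and all outer actions are unchanged, so the rest of the program can make the same run. Repeat for each of the finitely many occurrences of B₁. The result is an execution of C(B₂) with the properties required by both ≼_ρ and ≼_cp. ∎

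## B Proof of Theorem 2 (full abstraction)

### B.1 Context Construction

Fix (σ,h,σ′). We work in the padded representation, or in the exact one with d• read as d. To *fail* is to store 1 to an observable variable err. We use three macros:

- expect(x,a) loads x and fails unless it gets a.
- cas(x,a,b) performs an LL on x and then an SC of b. It fails unless the LL gets a and the SC succeeds.
- auditᵢ runs expect(x, mᵢ(x)•) for each x ∈ V.

The test context is

C_h = prologue; ( T ∥ (E₁; …; Eₙ) ); auditₙ.

The prologue stores m₀(x)• to each x ∈ V. Thread T sets the local state to σ, runs the hole, and fails unless the local state is σ′.

Suppose step aᵢ changes x from e to d. With fresh variables kᵢ and gᵢ, the code Eᵢ is:

```
env:  cas(x, e•, d•)

upd:  cas(x, d, d•); audit_i

put:  (  store(k_i,1); cas(x, e•, e•); expect(g_i,0)
      ∥  store(g_i,1); cas(x, d,  d•); expect(k_i,0) ); audit_i
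```

We call cas(x,d,d•) the *acknowledgement* of a block step. Let cᵢ be the SC of the acknowledgement, or the only SC if aᵢ is an env step. The other SC in a put step is the *decoy* zᵢ. Its purpose is to stop the block from using an SC in place of a store. Let cᵢˣ be the last write to x among the prologue and c₁…cᵢ.

An execution is *clean* if it does not fail, and the context reads that read from the block are exactly the LLs of the acknowledgements. In the padded representation, every execution that does not fail is clean. Indeed, the context writes only marked words d• to V, the block writes only unmarked ones, and the prologue hides the initial writes.

### B.2 Correctness of the Construction

**Lemma 5 (Construction).** *If t ∈ B[σ,σ′] follows h, then C_h(B) has a clean complete execution.*

*Proof.* Lay the actions on a timeline: the prologue, phases 1 to n, the rest of T, and the final audit. Phase i contains Eᵢ, with the decoy's thread running first. Place burst i in phase i, just before the acknowledgement. Place each read r of the block anywhere after phase pos(r), respecting program order. This is possible by (F2).

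Let mo be the timeline order. A forwarded read reads the block's preceding write to its variable. Any other block read of x, at position p, reads cₚˣ. The load of kᵢ reads the initial write. Every other context read reads the latest write on the timeline. The values are as expected, by (F1) and (F3).

All of sb, rf and mo go forward in time, so HBdef and HBvsMO hold. Coherence is clear for reads of the latest write. Nothing reads from a decoy's thread, so the store to kᵢ does not happen before its load.

For a block read at position p, a path from the context last enters the block from the prologue or from some cⱼ with j ≤ p. Thus the context writes that happen before the read belong to the prologue or to phases at most p. Those on x are at most cₚˣ in mo. The block's preceding write to x is mo-after cₚˣ exactly when the read is forwarded. So Coherence holds.

Atom is clear for the context. For a block pair on x, by (F4), the LL reads the preceding write of the same burst if there is one. Otherwise it reads cᵢ₋₁ˣ, where the SC starts burst i and step i has no decoy. ∎

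**Lemma 6 (Extraction).** *In a clean complete execution of C_h(B), the block's trace belongs to B[σ,σ′] and follows h.*

*Proof.* The first claim holds because T does not fail. We establish the second in four steps.

*Context writes.* By HBvsMO, the writes cᵢ to one variable are mo-ordered by index. We show by induction on i that a decoy zᵢ on x immediately follows cᵢ₋₁ˣ in mo, and hence precedes cᵢ.

The decoy's LL reads a context write. By acyclicity, this is neither zᵢ nor a write of a later step. It is not cᵢ, since the store to gᵢ would then happen before expect(gᵢ,0). The remaining candidates all happen before the LL, and by induction the mo-last of them is cᵢ₋₁ˣ. Coherence and Atom give the claim.

The same argument shows that cᵢ immediately follows cᵢ₋₁ˣ when aᵢ is an env step on x. It also shows that auditᵢ reads cᵢʸ for each y ∈ V.

*(F1).* A block write w to x happens after the prologue and before the final audit. So it lies in mo between c₀ˣ and cₙˣ. It therefore lies between cᵢ₋₁ˣ and cᵢ for a unique step i on x, which must be a block step. Put pos(w) = i.

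The acknowledgement of a block step i reads a block write bᵢ with the value of aᵢ. By Atom, bᵢ is the mo-last write at position i. By HBvsMO, it is also the last in program order.

Suppose a write w to y precedes a write at position i, and pos(w) > i. Then w happens before bᵢ, and hence before auditᵢ. But auditᵢ reads cᵢʸ, which is mo-before w. This contradicts Coherence, so (F1) holds.

*(F2) and (F3).* No block read r reads a decoy zᵢ. If r follows bᵢ, Coherence forbids it. If r precedes bᵢ, there is an hb path from the store to kᵢ through zᵢ, r and bᵢ to expect(kᵢ,0), which would fail.

Let pos(r) be the largest j such that r or an earlier block read reads cⱼ, or 0 if there is none. This is non-decreasing. If r precedes a write at position i, then such a cⱼ happens before cᵢ, so j < i. This gives (F2).

Let r read x at position p. A path from the context to r last enters the block from the prologue or from some cⱼ with j ≤ p. So no write of a step after p happens before r, whereas cₚˣ does. By Coherence, r reads the mo-later of cₚˣ and the block's preceding write to x. This gives (F3).

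*(F4).* Atom and HBvsMO exclude a block write to x inside an LL-SC pair on x. Suppose the SC is the first write to x at position i. Its LL reads its immediate mo-predecessor. If aᵢ were a put, this would be zᵢ, which we have excluded. So aᵢ is an upd and the LL reads cᵢ₋₁ˣ. Hence no step on x lies strictly between pos(LL) and i. ∎

*Proof of Theorem 2.* Let (σ,h,σ′) ∈ Fol(B₁). Lemma 5 gives a clean execution of C_h(B₁). If B₁ ≼_pad B₂, the matching execution of C_h(B₂) does not fail, and is therefore clean. If B₁ ≼_cp B₂, it has the same context actions and the same rf edges between them, so again it is clean. Lemma 6 gives (σ,h,σ′) ∈ Fol(B₂). ∎

## C Proofs of Theorems 3 and 4 (loads and stores)

*Proof of Theorem 3.* Histories generated by B₁ have no upd steps. For such a history h, we show that a trace t follows h if and only if t rewrites to a trace that generates h. The theorem then follows from Theorems 1 and 2.

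Suppose t follows h. Process its loads from left to right. When we reach a load r, the earlier stores with position greater than pos(r) stand immediately before it, by (F1), (F2) and the treatment of earlier loads. Move r left past them by Reorder. If it meets a store to its own variable, it was forwarded from that store, so delete it by Forward.

At the end, positions are non-decreasing, and each remaining load returns the memory value at its position. Each burst is contiguous, and Overwrite reduces it to its last store. The result generates h.

Conversely, following h is preserved when a rule is undone. For Reorder, keep all positions. For Overwrite, give the restored store the position of the next store. For Forward, give the restored load the position of the preceding load, or 0 if there is none. It is then forwarded, by (F2). ∎

*Proof of Theorem 4.* Let M be sequential consistency, TSO, SRA or RA. Every interleaved execution is allowed by M, and every execution allowed by M is valid in RA [15].

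Suppose the transformation is uniformly valid under M, and let (σ,h,σ′) ∈ Gen(B₁). Modify the padded C_h by using the upd code for put steps, so that there are no decoys. In Lemma 5, place each read r immediately after phase pos(r). Every read now reads the latest write, so M allows the execution.

Hence the modified context has an execution with B₂ that does not fail, and this execution is valid in RA. Lemma 6 needs decoys only for (F4), which is vacuous here. So B₁ ⊑ B₂. It remains to prove that ⊑ is adequate for SRA and TSO.

*SRA.* In Lemma 4, a cycle in hb ∪ mo of Y can be taken to consist of writes. By (∗) and the definition of mo, π maps each of its edges to an equality or to an edge of hb ∪ mo in X. Since X has no such cycle, the whole cycle lies in one burst. There both relations follow sb, a contradiction.

*TSO.* Take a run and an occurrence of B₁. The *local memory* of its thread is the shared memory overwritten by the thread's buffer. Let m₀ be the decoded local memory at the call. While the occurrence runs, record a put whenever it issues a store. Record an env step whenever another thread's write reaches a variable of V that has no entry in this thread's buffer. Nothing else changes the local memory on V, so the occurrence generates the resulting history.

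Let a trace t′ of B₂, with the same initial and final local states, follow this history. Execute each load r of t′ just after the instant of step pos(r), or just after the call if pos(r) = 0. Issue each store as soon as the preceding actions of t′ have executed. By (F2), burst i is issued before the instant of step i. Commit its stores consecutively, at the instant when the original store committed. This respects FIFO order, and other threads see the same memory as before.

A forwarded load finds its store still in the buffer. For any other load r of x, the bursts on x issued so far are exactly those with index at most pos(r). So its local memory agrees on x with that of the original run. At the return, the buffer is the original one with stores replaced by their bursts, and the run continues as before. Repeat for each occurrence. ∎

## D Proof of Theorem 5 (hardness)

### D.1 A Hard Problem

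Consider a finite automaton whose transitions are labelled by sends !a and receives ?a. Along a path, maintain a queue that is initially empty. A send appends its letter. A receive ?a removes the head if the head is a, and otherwise does nothing. The path *drains* if the queue is empty at the end.

**Lemma 7.** *It is HAck-hard to decide whether some accepting path drains.*

*Proof.* Reachability in lossy channel systems with one channel is HAck-hard [6, 18]. We may assume that the channel starts empty and must end empty, by appending receives for the required final contents. A path is then executable exactly when its receives can be matched, injectively and in order, to earlier sends of the same letters.

Reverse the automaton and exchange sends with receives. Now the sends must be matched, injectively and in order, to later receives. Such a matching exists exactly when the greedy matching succeeds, and the queue computes the greedy matching. ∎

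### D.2 The Reduction

Let D be the disjoint union of {0,1}, the letters and the transitions. Write get(a) for ld(x,a) ld(x,0).

The target B₁ has one trace for each accepting path δ₁…δₙ. For each δᵢ in turn, the trace contains st(y,δᵢ) ld(y,0), followed by get(a) if δᵢ is labelled !a.

The source B₂ has an initial state idle and an accepting state hold(a) for each letter a. Its moves are:

| From | Actions | To | Condition |
|---|---|---|---|
| idle | st(y,δ) | idle | none |
| idle | st(y,δ) ld(y,0) get(a) | hold(a) | none |
| hold(a) | st(y,δ) | hold(a) | δ is not labelled ?a |
| hold(a) | st(y,δ) get(b) | hold(b) | δ is labelled ?a |

Both automata are blocks of polynomial size. They choose moves non-deterministically, diverge if a load returns an unexpected value, and clear their local variables on exit.

**Lemma 8.** *B₁ ⊑ B₂ if and only if no accepting path drains.*

*Proof.* Suppose no accepting path drains. Take a history generated by the target along δ₁…δₙ. Let δₖ be the last transition that starts with an empty queue. It is a send, and the queue is non-empty from then on.

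The source makes the same stores as the target, at the same positions. It leaves idle at δₖ, copying the target's three loads there. From then on it holds the head of the queue. When the head is removed, it performs get(b) for the new head b, using the positions that the target used when that letter was sent.

Its loads are thus a subsequence of the target's, and none has moved earlier relative to the stores. Since the blocks never write x, conditions (F1)–(F3) hold.

Now suppose that δ₁…δₙ is accepting and drains. Start from the zero memory. For each i, take the steps put(y,δᵢ) env(y,0), followed by env(x,a) env(x,0) if δᵢ is labelled !a. The target generates this history. Suppose that a source trace follows it.

Number the sends from 1. Each get(a) reads the letter of some send j, and we say that the source then holds j. Successive gets have strictly increasing j, because of the load of 0 between them. Let Rᵢ be the number of letters removed from the queue by δ₁…δᵢ.

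The source leaves idle by a move whose store belongs to the burst for some δₖ. The load of 0 from y in this move cannot be forwarded. By (F2), the store is therefore the last of its burst, and the following get reads a letter sent at δₖ or later. So the source then holds some j > Rₖ.

We claim that for each i ≥ k, after the move containing the last store of the burst for δᵢ, the source holds some j > Rᵢ. Assume this for i. Consider the number j held just before the last store of the next burst, so that j > Rᵢ.

The claim for i+1 is immediate unless j = Rᵢ+1 and δᵢ₊₁ removes the head of the queue. In that case, the source is in hold(a), where a is the head, and δᵢ₊₁ is labelled ?a. The store has value δᵢ₊₁ by (F1). So the move performs a get, and j increases. This proves the claim.

At the end the source holds some j > Rₙ. But the path drains, so Rₙ is the total number of sends, a contradiction. ∎

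HAck is closed under complement, so Lemmas 7 and 8 complete the proof of Theorem 5.

## E Proof of Theorem 6 (non-atomics)

### E.1 Schedules

Executions in this appendix may be partial. A *scheduled* execution satisfies the axioms for atomics and carries a linear order extending hb. Each non-atomic read returns the value of the last earlier write to its variable in this order. An execution has a *poised conflict* if the program can extend it by two conflicting accesses that are both sb-maximal.

**Lemma 9.**

*(a) A race-free valid execution is scheduled by every linear extension of hb. A race-free scheduled execution is valid.*

*(b) Suppose a valid or scheduled execution has a race or a poised conflict. Then some closed part of it is valid and race-free, and consists of the hb-predecessors of a poised conflict. Moreover, the program is racy.*

*Proof.* (a) Without races, hb totally orders a read together with the writes to its variable. So the last earlier write is the unique hb-maximal write before the read.

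(b) The language lets a load return any value. We can therefore add the poised accesses, if there are any, and assume that there is a race. Take the schedule, or any linear extension of hb, and choose a race (u,v) whose later action v is as early as possible.

The actions before v form a race-free execution, which is valid by (a) or by restriction. The strict hb-predecessors of u and v form the required closed part. Adding u and v to it, with any read taking an hb-maximal earlier write, gives a valid execution with a race. ∎

### E.2 Adequacy

Assume B₁ ⊑ᴺᴬ B₂. Consider executions in which each occurrence runs either B₁ or B₂. Call one *final* if it is valid and race-free, and is complete or has a poised conflict.

Given a final X with an occurrence of B₁, we construct a final Y with fewer such occurrences. If X has a poised conflict, so does Y. If X is complete, then either Y has a poised conflict, or Y is complete and X ≼ Y. Iterating this and using Lemma 9 proves C(B₁) ≼ᴺᴬ C(B₂), in any representation.

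*The history.* Extend the order ≺ of §A to all of X. Sweep up to ret if the occurrence has returned, and to the end of X otherwise. Among the sᵢ, now also count the outer accesses to the blocks' non-atomic variables, as nr and nw steps. The initial non-atomic memory is given by the last writes in past(call). End the history as follows:

- If the occurrence has returned, append ret(σ′,μ′), with the local state and non-atomic memory at ret.
- If one of the poised accesses belongs to the occurrence, append the other as a step, followed by race.
- Otherwise, append stop.

By Lemma 9(a), ≺ is a schedule. With the proof of Lemma 3, this shows that G accepts the history. Take an accepting run of the lag machine on it.

*Runs that avoid ⊤.* Replace the occurrence by the actions of this run, as in Lemma 4. That proof also applies to an occurrence that has not returned, by omitting the edges to ret. The non-atomic actions add only sb edges.

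Schedule the outer actions by ≺. Put the actions executed between inputs i and i+1 just before the place of sᵢ₊₁. Put those executed after the last step just before ret, or at the end. This order extends hb: a read of sⱼ is executed after input j, and burst j ends at the place of sⱼ.

Non-atomic reads before the call are unaffected. The machine checks the inner reads and the nr steps against μ. Later reads are unaffected because μ = μ′ at ret. So the new execution is scheduled. A poised conflict of X involves only outer actions in this case, and remains poised. Lemma 9 gives the required Y.

*Runs that enter ⊤.* Suppose the machine enters ⊤ on input j. Let X′ be the part of X before sⱼ in ≺, or all of X if sⱼ is the appended poised access. The occurrence has not returned in X′, and its sweep is a₁…aⱼ₋₁. Replace it by the actions executed before ⊤, as above. Writes that are still pending get position j and go at the end of mo, in program order.

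We check the actions from the first pending write onwards. No outer action happens after them, so they can be appended one at a time as hb-maximal actions. HBdef and HBvsMO follow. Coherence for their reads is proved as in Lemma 4.

For a pending SC on x, the LL reads the preceding pending write to x if there is one. Otherwise it reads ι(sⱼ₋₁ˣ). The write sⱼ₋₁ˣ is mo-last in X′, since X′ has no further records. So Atom holds.

The result is scheduled as in the previous case. The access sⱼ and the block's next access form a poised conflict, and Lemma 9 again gives Y.

### E.3 Full Abstraction

Assume B₁ ≼ᴺᴬ_pad B₂, and let G accept a history. Extend the padded C_h as follows.

- The prologue also initialises the non-atomic variables.
- An nw step performs its store. An nr step performs its load and fails on a wrong value.
- Each Eᵢ is guarded, and runs only if a load of err returns 0.
- For the outcome ret(σ′,μ′), the final audit also checks μ′.
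- For the outcome stop, a further guarded step Eₙ₊₁ performs two parallel stores to a fresh non-atomic variable.

By Coherence, a guard passes only if all earlier Eᵢ ran without failing.

Build the timeline of Lemma 5, placing the block's actions where the run of G places them. This gives a scheduled execution of C_h(B₁). For ret, it is complete and does not fail. For stop or race, cut it just before the two conflicting accesses, so that it has a poised conflict. By Lemma 9 and the assumption, one of two cases holds.

*Case 1: C_h(B₂) is not racy.* Then the outcome is ret, and C_h(B₂) has a race-free complete execution that does not fail. Lemma 6 gives positions to the block's atomic actions. Order all its actions by the late schedule of Lemma 1.

The resulting timeline extends hb. Indeed, apart from reads of the prologue, the only rf edges between block and context go from cⱼ to reads at positions at least j, or from bᵢ to acknowledgement i. By Lemma 9(a), every non-atomic read returns the latest value on the timeline. So the lag machine can make this run, and the final checks show that it accepts ret(σ′,μ′).

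*Case 2: C_h(B₂) is racy.* Lemma 9(b) gives a valid, race-free execution consisting of the hb-predecessors of a poised conflict. The prologue and final audit are sb-ordered with everything else, and the Eᵢ are sb-ordered with each other. So the conflict is either inside Eₙ₊₁, in which case we put j = n+1, or between the block and some Eⱼ. In both cases, E₁…Eⱼ₋₁ have run without failing.

Repeat the proof of Lemma 6 for these steps. It used the final audit only to bound the block's writes in mo. A write to x may now be mo-after cⱼ₋₁ˣ, and we give it position j.

The audits still show that positions of writes are non-decreasing. The proofs of (F2) and (F3) are unchanged. So is that of (F4): an SC that is the first write to x at position j has an LL that reads cⱼ₋₁ˣ.

As in Case 1, the lag machine can therefore consume a₁…aⱼ₋₁ and execute all the block's actions, leaving the writes at position j pending. If j = n+1, the outcome is stop, which the machine accepts immediately after input n. Otherwise the block's next access conflicts with aⱼ, and the machine moves to ⊤.

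Thus ≼ᴺᴬ_pad implies ⊑ᴺᴬ. By §E.2, ⊑ᴺᴬ implies ≼ᴺᴬ_u, which implies ≼ᴺᴬ_pad by definition.

### E.4 Complexity

The automaton G is still finite. The additions μ and ⊤ belong to the finite control of the lag machine, and the new steps only duplicate the last snapshot. Lemma 2 and the upper bound of Theorem 5 therefore apply unchanged.

For hardness, use the blocks of §D. They have no non-atomic accesses, so the outcome race does not arise. The source accepts every history of the target that ends in stop, by remaining idle. Lemma 8 deals with the outcome ret. ∎
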